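\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\T}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\ut}{{\underline t}}
\newcommand{\uu}{{\underline u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1:}\ }
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

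\title{Anchored Stein Variational Gradient Descent Attains the Optimal Wasserstein Rate for Lipschitz Potentials from a Cold Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study anchored Stein variational gradient descent (SVGD) for a target $p\propto e^{-U}$ on the $d$-dimensional torus when $U$ is only Lipschitz. The algorithm is deterministic, starts from a uniform grid of $N$ particles, and uses a translation invariant mixture of Mat\'ern kernels. For any $\epsilon>0$ and a suitable bandwidth, we prove that after $O(N^{(1+\epsilon)/d})$ iterations its last iterate is within $O(N^{-1/d})$ of $p$ in the $\infty$-Wasserstein distance. The bound is uniform over potentials with a given Lipschitz constant, and no set of $N$ points achieves a better order.

For a fixed kernel of small bandwidth and Sobolev order $\sigma+1$, the last iterate also reaches the optimal anchored Stein discrepancy $N^{-\sigma/d}$, provided $\nabla U$ is continuous almost everywhere. For the same kernel and every Lipschitz potential, the mean-field flow converges in the uniform norm at a polynomial rate, in every dimension and without a warm start. The main step is to show that the total deformation of space produced by the algorithm stays bounded until it resolves the spacing between particles.
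\end{abstract}

\section{Introduction and main results}

Stein variational gradient descent (SVGD) \cite{LW} approximates a density $p\propto e^{-U}$ by deterministic interacting particles. Its update requires $\nabla U$. To treat non-smooth potentials, Dang, Burns and Liang \cite{DBL} proposed anchored SVGD, which differentiates only a reference potential $U_0$ and corrects for the difference with the weight $a=e^{U-U_0}$. Their method is a particle counterpart of anchored Langevin dynamics \cite{GNZZ} and is closely related to the gradient-free SVGD of Han and Liu \cite{HL}. We recall it with a constant stepsize. The choice $U_0=U$ gives standard SVGD, and a constant $U_0$ gives a method that uses only values of $U$.

\begin{algorithm}[H]
\caption{Anchored SVGD \cite{DBL}}
\label{alg}
\begin{algorithmic}[1]
\Require Potentials $U,U_0$, weight $a=e^{U-U_0}$, kernel $k$, stepsize $\eta$, points $x_1^0,\dots,x_N^0$.
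\For{$\ell=0,\dots,L-1$}
\State For all $i$, set
\[
x_i^{\ell+1}=x_i^\ell+\frac{\eta\,a(x_i^\ell)}N\sum_{j=1}^Na(x_j^\ell)\Big(\nabla_1k(x_j^\ell,x_i^\ell)-k(x_j^\ell,x_i^\ell)\nabla U_0(x_j^\ell)\Big).
\]
\EndFor
\State \Return $\mu_L^N$, where $\mu_\ell^N=\frac1N\sum_i\delta_{x_i^\ell}$.
\end{algorithmic}
\end{algorithm}

The basic question is how well the returned particles approximate a non-smooth target. Theorem 1.4 of \cite{DBL} bounds a time average of the squared anchored kernelized Stein discrepancy $\KSD_a$. The estimate given there for one of the remainders contributes a term that does not vanish as $N\to\infty$ unless $a$ is constant, so the question is left open.

For smooth targets, the quantitative theory is also mostly about averages or weak discrepancies. After the first finite-particle rate of Shi and Mackey \cite{SM}, Banerjee, Balasubramanian and Ghosal \cite{BBG} obtained the rate $N^{-1/2}$ for the time-averaged KSD, together with a time-averaged Wasserstein rate $N^{-c/d}$ for a small constant $c$. Their growth assumption was removed in \cite{LGLN}, where a bounded Hessian is still needed; see also \cite{BBK}. Teolis and de Hoop \cite{TdH} prove last-iterate consistency for a kernel built from the Langevin generator of the target. At the mean-field level, global exponential convergence is known for kernels with a Coulomb singularity \cite{CSW,CCCF}, which cannot be used in Algorithm~\ref{alg} when $d\ge2$. For more regular Riesz kernels on the torus, Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} prove polynomial rates when the target is sufficiently smooth and the initial density is already close to it. Their paper is the closest earlier work to this one.

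Like \cite{CCCF}, we work on $\T=\R^d/\mathbb Z^d$. Fix $\sigma>d/2+1$. For a bandwidth $h\in(0,1]$ we use $k(x,y)=K(x-y)$, where
\begin{equation}\label{eq:kernel}
K(x)=1+\sum_{\xi\in2\pi\mathbb Z^d\setminus\{0\}}\frac{m(\xi)}{|\xi|^2}e^{i\xi\cdot x},\qquad m(\xi)=(1+h^2|\xi|^2)^{-\sigma}.
\end{equation}
This kernel is positive definite and $C^4$, and its reproducing kernel Hilbert space is $H^{\sigma+1}(\T)$. Since $m(\xi)/|\xi|^2=\sigma\int_{h^2}^\infty(1+b|\xi|^2)^{-\sigma-1}db$, it is, apart from its constant mode, a mixture of the Mat\'ern kernels of all bandwidths above $h$.

Adding constants to $U$ and $U_0$ only rescales the stepsize and $\KSD_a$. In the analysis we therefore take $p=e^{-U}$ and $p_0=e^{-U_0}$ to be probability densities, so that $a=p_0/p$.

\begin{assumption}\label{ass}
The reference potential $U_0$ is $C^\infty$. There are a probability density $q$ and numbers $\Lambda,\delta$ such that
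\[
\Lip(U)+\Lip(\log q)\le\Lambda,\qquad W_\infty(\mu_0^N,q)\le\delta,\qquad \eta\le\delta.
\]
\end{assumption}

The density $q$ need not be close to $p$. The main example is the \emph{grid initialization}: $q=1$, the $N=n^d$ particles form a regular grid, and $\eta=\delta=\sqrt d\,N^{-1/d}$. We call a constant \emph{structural} if it depends only on $d,\sigma,U_0,\Lambda$ and the exponents $\kappa,\alpha$ below.

Our first theorem covers every Lipschitz potential.

\begin{theorem}\label{thm:lip}
Let Assumption~\ref{ass} hold and let $0<\kappa\le1/(8\sigma)$. There are structural constants $c,C,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, $h=\delta^{1/(1+\kappa)}$ and $T=c\,h^{-2\sigma\kappa}$, then
\[
W_\infty(\mu_L^N,p)\le C\delta\qquad\text{whenever }T/2\le L\eta\le T.
\]
In particular, the grid initialization gives $W_\infty(\mu_L^N,p)=O(N^{-1/d})$ with $L=O(N^{(1+2\sigma\kappa)/d})$.
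\end{theorem}

Thus accuracy $\delta$ in every Wasserstein distance is reached with $O(\delta^{-d})$ particles and $O(\delta^{-1-2\sigma\kappa})$ iterations, where $\kappa$ is as small as we like.

Next we keep the kernel fixed as $N$ grows. Set $\varpi(0)=0$ and
\begin{equation}\label{eq:varpi}
\varpi(\varrho)=\int_{\T}\operatorname*{ess\,sup}_{x:\,|x-y|<\varrho}|\nabla U(x)-\nabla U(y)|\,dy .
\end{equation}
By dominated convergence, $\varpi(0+)=0$ when $\nabla U$ is continuous almost everywhere. This includes weakly convex potentials, their differences, and Lipschitz potentials that are $C^1$ outside a closed null set.

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{ass} hold, let $\varpi(0+)=0$, and fix $\alpha\in(0,1)$. There is a structural $h_0>0$ such that for each $h\le h_0$ the following holds. There are $c,C>0$, depending only on $h$ and the structural data, and $\delta_0>0$, depending also on $\varpi$, such that for $0<\delta\le\delta_0$ and $1\le t=\ell\eta\le T:=c\,\delta^{-2\sigma}$,
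\begin{equation}\label{eq:anytime}
W_\infty(\mu_\ell^N,p)\le C\big(t^{-\frac{1+\alpha}{2\sigma}}+\delta\big),\qquad
\KSD_a(\mu_\ell^N\|p)\le\frac C{\sqrt t}\big(t^{-\frac\alpha{2\sigma}}+\delta\,t^{\frac1{2\sigma}}\big).
\end{equation}
If moreover $t\ge T/2$, then $\KSD_a(\mu_\ell^N\|p)\le C\delta^\sigma$, and for $0<\nu<2\sigma$ and continuous $g$,
\begin{equation}\label{eq:cub}
\Big|\frac1N\sum_{i=1}^Ng(x_i^\ell)-\mathbb E_p[g]\Big|\le C_\nu\,\delta^\nu\,\big\|p\,(g-\mathbb E_p[g])\big\|_{C^\nu}.
\end{equation}
\end{theorem}

For the grid initialization this gives $\KSD_a=O(N^{-\sigma/d})$, which is always $o(N^{-1/2})$. If $U\in C^\nu$, then \eqref{eq:cub} gives the integration error $O(N^{-\nu/d})$ on the unit ball of $C^\nu$. None of these orders can be improved.

\begin{proposition}\label{prop:lower}
Let $\mu$ be a probability measure supported on at most $N$ points. Then $W_\infty(\mu,p)\ge cN^{-1/d}$ and $\KSD_a(\mu\|p)\ge c_hN^{-\sigma/d}$. The worst integration error of $\mu$ over the unit ball of $C^\nu$ is at least $c_\nu N^{-\nu/d}$.
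\end{proposition}

Our last theorem concerns the continuous-time mean-field flow $q_t=(\Phi_t)_\#q$, defined in Section~\ref{sec:transport}.

\begin{theorem}\label{thm:mf}
Let $U_0$ be $C^\infty$, let $\Lip(U)+\Lip(\log q)\le\Lambda$, and fix $\alpha\in(0,1)$. There is a structural $h_0>0$ such that for $h\le h_0$ and all $t\ge1$,
\[
\|q_t/p-1\|_\infty\le C_h\,t^{-\alpha/(2\sigma)},\qquad \KL(q_t\|p)\le C_h\,t^{-\alpha/\sigma},
\]
and $q_t$ satisfies \eqref{eq:anytime} with $\delta=0$. The maps $\Phi_t$ are bi-Lipschitz with a structural constant, and they converge uniformly to a bi-Lipschitz map that pushes $q$ to $p$.
\end{theorem}

For the kernels \eqref{eq:kernel}, this removes both the warm start and the higher regularity of the target required in \cite{CCCF}.

\begin{remark}
For $d\ge3$, independent uniform initial points satisfy Assumption~\ref{ass} with $\delta=O((\log N/N)^{1/d})$ with probability tending to one \cite{GTS}, so random initialization costs only logarithms. A Lipschitz potential on the box $[0,\frac12]^d$ is also covered: extend it evenly to $\T$ and fold the output back, which does not increase $W_\infty$.
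\end{remark}

\begin{remark}
The results have three limitations. They are proved on the torus for the kernels \eqref{eq:kernel}, whereas \cite{BBG,DBL,LGLN} allow general kernels on $\R^d$. We do not track the dependence of the constants on $d$ and $\Lambda$, and do not claim that it is polynomial. For finitely many particles, nothing is asserted after time $T$.
\end{remark}

Section~\ref{sec:prelim} fixes notation and records properties of the kernel. Section~\ref{sec:damp} compares the particles with a transported density and proves two damping estimates. Section~\ref{sec:conv} combines them to prove the three theorems. The appendices contain the proofs of the kernel lemma and of Proposition~\ref{prop:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and function spaces}

Unless stated otherwise, $c$ and $C$ are positive structural constants. In particular, they do not depend on $h$, $\delta$ or time. A subscript indicates an additional dependence. Note that $p,q,a$ and their reciprocals are bounded and Lipschitz with structural constants.

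\begin{itemize}[leftmargin=2em]
\item \emph{(Functions and measures).} We write $|x-y|$ for the distance on $\T$ and $[g]_\nu$ for the H\"older seminorm, so that $[g]_1=\Lip(g)$. Densities are identified with measures, and $\bar F$ is the integral of a finite measure $F$. The distance $W_\infty(\mu,\mu')$ is the least $\varrho$ for which some coupling of $\mu$ and $\mu'$ is supported in $\{|x-y|\le\varrho\}$.

\item \emph{(Frequency blocks).} The letters $R,R',R_0,R_1$ range over $\{1,2,4,\dots\}$. Fix a smooth radial $\chi$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Let $P_b$ be the Fourier multiplier $\chi(\xi/b)$, and put
\[
\Delta_R=P_R-P_{R/2},\qquad\tilde\Delta_R=P_{2R}-P_{R/4}.
\]
Then $F=\bar F+\sum_R\Delta_RF$ and $\tilde\Delta_R\Delta_R=\Delta_R$.

\item \emph{(Multipliers).} A smooth symbol supported in $\{|\xi|\le4R\}$ \emph{has size $A$} if its derivatives of each order $j\le d+2$ are bounded by $AR^{-j}$. By integration by parts and Poisson summation, its periodic kernel $Z$ satisfies
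\begin{equation}\label{eq:mult}
|\nabla^jZ(x)|\le CAR^{d+j}(1+R|x|)^{-d-2},\qquad j=0,1,2.
\end{equation}
We will use the standard bounds (see \cite[Chapter 2]{BCD})
\begin{equation}\label{eq:bern}
\begin{aligned}
\|\Delta_Rg\|_\infty&\le C\min\big\{\|g\|_\infty,\ R^{-\nu}[g]_\nu,\ R^{d/2}\|g\|_2,\ R^d\|g\|_1\big\},\\
\|\Delta_Rg\|_1+\|\tilde\Delta_Rg\|_1&\le C\min\big\{\|g\|_1,\ R^{-1}\|\nabla g\|_1\big\},
\end{aligned}
\end{equation}
where $0<\nu\le1$, and $\|g\|_1$ is the total variation if $g$ is a measure. We set $\Gamma_R(x)=R^d(1+R|x|)^{-d-1}$.

\item \emph{(Weighted norms).} Let $m_R=(1+h^2R^2)^{-\sigma}$. For $R/8\le|\xi|\le8R$ and $\tau\ge0$,
\begin{equation}\label{eq:symb}
m(\xi)\ge cm_R,\qquad|\nabla^jm(\xi)|\le C_jm_RR^{-j},\qquad|\nabla^je^{-\tau m(\xi)}|\le C_je^{-c\tau m_R}R^{-j}.
\end{equation}
For $\nu\le1$ define $\|F\|_{(\nu)}=\sum_RR^\nu m_R\|\Delta_RF\|_\infty$. This is finite for every finite measure because $2\sigma>d+2$.
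\end{itemize}

\subsection{The kernel and the anchored kernelized Stein discrepancy}

To a probability measure $\mu$ we associate the measure $F=\mu/p$. Define
\[
\cV F=-K*(p_0\nabla F),\quad \cG F=p_0^{-1}\dv(p_0\cV F),\quad \cB F=-\dv(\nabla K*F),\quad \cR F=\cG F-p_0\cB F.
\]
All four operators vanish on constants, and $\cB$ has symbol $m$ at nonzero frequencies. Since $a\mu=p_0F$,
\begin{equation}\label{eq:field}
\cV F(x)=\int a(y)\big(\nabla_1k(y,x)-k(y,x)\nabla U_0(y)\big)\,\mu(dy).
\end{equation}
So one step of Algorithm~\ref{alg} applies the map $\mathrm{Id}+\eta\,a\cV F$ to every particle.

The anchored discrepancy of \cite{DBL} is
\[
\KSD_a(\mu\|p)=\sup_{\|\phi\|_{\mathcal H^d}\le1}\int a\,(\dv\phi-\nabla U_0\cdot\phi)\,d\mu=\sup_{\|\phi\|_{\mathcal H^d}\le1}\int\dv(p_0\phi)\,dF,
\]
where $\mathcal H$ is the Hilbert space of $k$. Its norm is equivalent to that of $H^{\sigma+1}$, on which multiplication by $p_0$ is an isomorphism. Hence
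\begin{equation}\label{eq:ksd}
c_h\|F-\bar F\|_{H^{-\sigma}}\le\KSD_a(\mu\|p)\le C_h\|F-\bar F\|_{H^{-\sigma}}.
\end{equation}

The next lemma is proved in Appendix~\ref{app:op}. Its constants are uniform in $h$.

\begin{lemma}\label{lem:op}
Let $F$ be a finite measure, $f$ a Lipschitz function, and $0<\nu\le1$.
\begin{enumerate}[label=(\roman*)]
\item With $g=\Delta_RF$, we have $\|\nabla K*g\|_\infty\le CR^{-1}m_R\|g\|_\infty$ and
\[
\|\nabla^j\cV g\|_\infty\le CR^{j-1}m_R\|g\|_\infty\ \ (j=0,1,2),\qquad\|\nabla^j\cR g\|_\infty\le CR^{j-1}m_R\|g\|_\infty\ \ (j=0,1).
\]
Consequently,
\begin{gather*}
\|\cV F\|_\infty+\|\cR F\|_\infty+\|\nabla K*F\|_\infty\le C\|F\|_{(-1)},\\
\Lip(a\cV F)+\|\cG F\|_\infty\le C\|F\|_{(0)},\qquad[a\cG F]_\nu\le C\|F\|_{(\nu)}.
\end{gather*}
\item $\|\cB f-(f-\bar f)\|_\infty\le Ch\Lip(f)$ and $[a\cG f]_\nu\le C_\nu[f]_\nu$.
\item $\int f\,\cG f\,p_0\,dx\ge c\|f-\bar f\|_2^2-Ch^2\|\nabla f\|_2^2$.
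\end{enumerate}
\end{lemma}

\section{Transport and damping estimates}\label{sec:damp}

\subsection{Proof overview}

This subsection is informal. Along the mean-field flow, the logarithm of $f=q_t/p$ changes at the rate $-a\cG f$. This rate is Lipschitz in space although the velocity itself is only Lipschitz, and this is what the anchor provides.

At wavelengths above $h$ the kernel acts like the Coulomb kernel, so $f$ comes close to $1$ within a time of order $\log(1/h)$. After that, frequency $R$ is damped at rate $m_R$. By time $t$ the wavelengths above $r=ht^{-1/(2\sigma)}$ have been removed, and the shorter ones have only been transported. If $f-1$ has size $\omega$ at scale $r$, the velocity gradient has size $\omega/t$. For H\"older $f$ we have $\omega\approx r^\alpha$, so the velocity gradient is integrable in time. The flow is then uniformly bi-Lipschitz, which in turn keeps $f$ H\"older.

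A bi-Lipschitz flow also keeps the particles within $O(\delta)$ of a density. Their discreteness adds $\delta/r$ to $\omega$. The integral of $\delta/r$ against $dt/t$ stays small until $r$ is comparable to $\delta$, and this is why the argument reaches the optimal scale.

Several ingredients come from elsewhere. Closing a bootstrap on the time integral of the velocity gradient, and treating the Coulomb kernel by entropy decay and a maximum principle, follow \cite{CCCF}. The logarithmic estimate in Proposition~\ref{prop:init} is of Beale--Kato--Majda type \cite{BKM}. Estimating frequency blocks in a moving frame is standard for transport-diffusion equations \cite[Chapter 3]{BCD}. The passage from a dual Sobolev bound to $W_\infty$ is in the spirit of \cite{ST}.

\subsection{General transport results}\label{sec:transport}

Let $\ut=\eta\lfloor t/\eta\rfloor$. We interpolate the iterates by
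\begin{equation}\label{eq:dyn}
\dot X_t=v_t(X_\ut),\quad X_0=\mathrm{Id},\qquad\mu_t=(X_t)_\#\mu_0,\qquad F_t=\mu_t/p,\qquad v_t=a\cV F_\ut .
\end{equation}
For $\mu_0=\mu_0^N$ we have $\mu_{\ell\eta}=\mu_\ell^N$. The mean-field flow is the case $\mu_0=q$, $\eta=\delta=0$, $\ut=t$. It is well posed because the interaction in \eqref{eq:field} and the weight $a$ are bounded and Lipschitz \cite{Dob}. We treat both cases together and assume $\delta\le1$.

Let $\Phi_t$ be the exact flow of $v_t$, and put $q_t=(\Phi_t)_\#q$ and $f_t=q_t/p$. In the mean-field case $F_t=f_t$. Since $pv_t=p_0\cV F_\ut$, we have
\begin{equation}\label{eq:div}
\dv v_t-\nabla U\cdot v_t=a\cG F_\ut\quad\text{a.e.}
\end{equation}
Liouville's formula $\log\det\nabla\Phi_t=\int_0^t\dv v_u(\Phi_u)\,du$ holds a.e.\ for Lipschitz fields \cite[Lemma 3.1]{DBL}. It shows that $f_t$ has a continuous version, given by
\begin{equation}\label{eq:logf}
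\log f_t(\Phi_t(x))=\log f_0(x)-\int_0^t(a\cG F_\uu)(\Phi_u(x))\,du .
\end{equation}
For $0<\nu\le1$, define the nondecreasing function $\lambda_\nu$ by
\begin{equation}\label{eq:lambda}
\lambda_\nu'=\Lip(v_t)\,\lambda_\nu+[a\cG F_\ut]_\nu,\qquad\lambda_\nu(0)=1+\Lambda\sqrt d,
\end{equation}
and write $\lambda=\lambda_1$. As $\Lip(\Phi_u\circ\Phi_t^{-1})\le\exp\int_u^t\Lip(v)$, formula \eqref{eq:logf} gives $[\log f_t]_\nu\le\lambda_\nu(t)$.

We will follow the quantities
\[
w_R(t)=\|\Delta_RF_t\|_\infty,\qquad D(t)=\sum_Rm_Rw_R(t),\qquad J_{R_1}(t)=\sum_R\frac{m_Rw_R(t)}{\max\{R,R_1\}},\qquad J=J_1\le D.
\]
They are continuous in $t$, since $w_R\le CR^d$. By Lemma~\ref{lem:op}(i),
\[
\|v_t\|_\infty\le CJ(\ut),\qquad\Lip(v_t)+\|a\cG F_\ut\|_\infty\le CD(\ut).
\]
Given $S_0>0$, call a time $t$ \emph{regular} if
\[
\sup_{u\le t}D(u)\le S_0\qquad\text{and}\qquad\int_0^tD(\uu)\,du\le S_0 .
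\]
Constants in the rest of this section may depend on $S_0$. Proposition~\ref{prop:init} will fix a structural value of $S_0$.

\begin{lemma}\label{lem:shadow}
Let $t$ be regular.
\begin{enumerate}[label=(\roman*)]
\item We have $c\le f_t\le C$, $\Lip(\Phi_t^{\pm1})\le C$ and $|X_t-X_\ut|\le C\delta J(\ut)\le C\delta$. If $|x-y|\le\delta$, then $|X_t(x)-\Phi_t(y)|\le C\delta$.
\item For every $y$ we have $\int\Gamma_R(\cdot-y)\,d\mu_t\le C(1+\delta R)^{d+1}$. Let $F\in\{F_t,F_\ut\}$, and let $\Theta$ be Lipschitz with $|\Theta|+R^{-1}|\nabla\Theta|\le A\Gamma_R(\cdot-y)$ a.e. Then
\[
\Big|\int\Theta\,d(F-f_t)\Big|\le CA\,\delta R(1+\delta R)^d.
\]
In particular,
\begin{equation}\label{eq:static}
\|\Delta_R(F-f_t)\|_\infty\le C\delta R(1+\delta R)^d,\qquad\|\Delta_Rf_t\|_\infty\le C\lambda(t)/R.
\end{equation}
\item If $0<r\le1$ and $\delta\le r$, then
\[
W_\infty(\mu_t,p)\le C\Big(\delta+r^2\lambda(t)+\sum_{R\le1/r}R^{-1}w_R(t)\Big).
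\]
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Part i:} The first three bounds follow from \eqref{eq:logf}, Gr\"onwall's inequality and $\eta\le\delta$. For the last one, apply Gr\"onwall's inequality to
\[
\frac d{du}|X_u(x)-\Phi_u(y)|\le CD(\uu)\big(|X_u(x)-\Phi_u(y)|+C\delta\big).
\]

\step{Part ii} Push forward an optimal coupling of $\mu_0$ and $q$. By Part i, this couples each of $\mu_t$ and $\mu_\ut$ with the bounded density $q_t$ at distance at most $C\delta$. The first claim follows from
\[
\Gamma_R(x+z)\le(1+R|z|)^{d+1}\Gamma_R(x),
\]
and it holds for $\mu_\ut$ too. It implies the second claim when $\delta R>1$. When $\delta R\le1$, the values of $\Theta/p$ at coupled points $x,x'$ differ by at most $CA\delta R\,\Gamma_R(x'-y)$, and we integrate in $x'$ against $q_t$. Finally, \eqref{eq:static} follows from \eqref{eq:mult}, \eqref{eq:bern} and $\Lip(f_t)\le C\lambda(t)$.

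\step{Part iii} Let $b$ be the quantity in parentheses, and let $P=P_{R'}$ for the largest $R'\le1/r$. For Lipschitz $\varphi$ with zero mean,
\[
\int\varphi f_t=\sum_{R>R'}\int\tilde\Delta_R\varphi\,\Delta_Rf_t+\sum_{R\le R'}\int\tilde\Delta_R\varphi\,\Delta_RF_t+\int\frac{P\varphi}p\,d(q_t-\mu_t).
\]
By \eqref{eq:bern} and \eqref{eq:static}, the two sums are at most $Cb\|\nabla\varphi\|_1$ in absolute value. The gradient of $P\varphi/p$ is bounded by $C\,\Gamma_{R'}*(|\varphi|+|\nabla\varphi|)$, and this majorant changes by a bounded factor over distances $C\delta$. The coupling therefore bounds the last integral by $C\delta\|\varphi\|_{W^{1,1}}$. Taking $\varphi=p(\psi-\mathbb E_p[\psi])$ and using the $L^1$ Poincar\'e inequality, we get
\[
\Big|\int\psi\,(q_t-p)\Big|\le Cb\|\nabla\psi\|_1\qquad\text{for all Lipschitz }\psi.
\]
Let $\Omega$ be a nonempty closed set and $\Omega^\varrho$ its closed $\varrho$-neighborhood. Put $\Sigma=\Omega^\varrho\setminus\Omega$ and $\psi=(1-\operatorname{dist}(\cdot,\Omega)/\varrho)_+$. Then
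\[
q_t(\Omega)-p(\Omega^\varrho)=\int\psi\,(q_t-p)-\int_\Sigma\big(\psi q_t+(1-\psi)p\big)\le\Big(\frac{Cb}\varrho-c\Big)|\Sigma|,
\]
which is nonpositive for $\varrho=Cb/c$. By Strassen's theorem \cite{Str}, the inequality $q_t(\Omega)\le p(\Omega^\varrho)$ for all closed $\Omega$ implies $W_\infty(q_t,p)\le\varrho$. It remains to add $W_\infty(\mu_t,q_t)\le C\delta$.
\end{proof}

\subsection{Damping of frequency blocks}

For given times $0\le s\le t$, a star denotes the supremum over $u\in[\underline s,t]$. For example, $D^*=\sup_{\underline s\le u\le t}D(u)$. Put
\[
\Xi_R(u)=\sum_{R'}\min\{1,R/R'\}\,\|\Delta_{R'}f_u\|_\infty .
\]

\begin{lemma}\label{lem:block}
If $t$ is regular, $0\le s\le t$ and $\delta R\le1$, then
\[
w_R(t)\le Ce^{-cm_R(t-s)}w_R(s)+\frac C{m_R}\big(J^*+D^*\delta R+D^*\Xi_R^*\big).
\]
\end{lemma}

\begin{proof}
\underline{Step 1:} We test $F_u$ against a function that moves with the flow. Fix $y\in\T$ and set
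\[
Y_u=\Phi_u(\Phi_t^{-1}(y)),\qquad b_u=(ap_0)(Y_u)\in[c,C],\qquad\tau_u=\int_u^tb_{u'}\,du'.
\]
Let $Z_\tau$ be the kernel of $e^{-\tau\cB}\Delta_R$, and let $\zeta_u=Z_{\tau_u}(\cdot-Y_u)$. Then
\[
\partial_u\zeta_u=b_u\cB\zeta_u-v_u(Y_u)\cdot\nabla\zeta_u.
\]
By \eqref{eq:symb}, both $\zeta_u$ and $\cB\zeta_u$ satisfy \eqref{eq:mult}, centered at $Y_u$, with $A=e^{-cm_R(t-u)}$. The function
\[
I(u)=\int\zeta_u\,dF_u=\int(\zeta_u/p)(X_u)\,d\mu_0
\]
is Lipschitz. It satisfies $I(t)=\Delta_RF_t(y)$. Also $I(s)=(e^{-\tau_s\cB}\tilde\Delta_R\Delta_RF_s)(Y_s)$, so $|I(s)|\le Ce^{-cm_R(t-s)}w_R(s)$. Since $\int_s^tA\,du\le C/m_R$, it suffices to prove
\begin{equation}\label{eq:Iprime}
|I'(u)|\le CA\big(J^*+D^*\delta R+D^*\Xi_R^*\big)\quad\text{for a.e. }u\in[s,t].
\end{equation}

\step{Step 2} Drop the subscript $u$ from $\zeta,v,Y,b$, and put $\Theta=\nabla\zeta\cdot(v-v(Y))$. Then
\begin{align*}
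I'(u)={}&\int\zeta(X_u)\,\frac d{du}\frac1{p(X_u)}\,d\mu_0+\int\frac{\nabla\zeta}p(X_u)\cdot\big(v(X_\uu)-v(X_u)\big)\,d\mu_0\\
&+\int\Theta\,dF_u+b\int\cB\zeta\,dF_u.
\end{align*}
The function $u\mapsto1/p(X_u)$ is Lipschitz with constant $CJ^*$. By Lemma~\ref{lem:shadow}, the first term is $O(AJ^*)$ and the second is $O(AD^*\delta R)$.

\step{Step 3} Since $|v(x)-v(Y)|\le CD^*|x-Y|$, we have
\[
|\Theta|+R^{-1}|\nabla\Theta|\le CAD^*\Gamma_R(\cdot-Y).
\]
By Lemma~\ref{lem:shadow}(ii), replacing $F_u$ by $f_u$ in the third term costs $O(AD^*\delta R)$. By \eqref{eq:bern},
\[
\|\tilde\Delta_{R'}\Theta\|_1\le CAD^*\min\{1,R/R'\},\qquad|\bar f_u-1|=\Big|\int(f_u-\bar f_u)p\Big|\le C\sum_{R'}\frac{\|\Delta_{R'}f_u\|_\infty}{R'}.
\]
So replacing $f_u$ by $1$ costs $O(AD^*\Xi_R^*)$. What remains of the third term is $\int\Theta\,dx=-\int\zeta\dv v\,dx$.

\step{Step 4} By \eqref{eq:div} and Lemma~\ref{lem:op}(i), $\dv v=ap_0\cB F_\uu+O(J^*)$ a.e. The Lipschitz function $ap_0-b$ vanishes at $Y$, so $\|\nabla(\zeta(ap_0-b))\|_1\le CA$. Hence
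\[
\int\zeta\,(ap_0-b)\,\cB F_\uu\,dx=\int\nabla\big(\zeta(ap_0-b)\big)\cdot(\nabla K*F_\uu)\,dx=O(AJ^*).
\]
Up to the errors allowed in \eqref{eq:Iprime}, the third and fourth terms therefore add up to
\[
b\int\cB\zeta\,d(F_u-F_\uu)=b\int\Big(\frac{\cB\zeta}p(X_u)-\frac{\cB\zeta}p(X_\uu)\Big)d\mu_0 .
\]
By Lemma~\ref{lem:shadow} this is $O(AJ^*\delta R)$, which proves \eqref{eq:Iprime}.
\end{proof}

The term $J^*$ makes Lemma~\ref{lem:block} useless for bounded $R$. For those blocks we use an energy estimate.

\begin{lemma}\label{lem:low}
There are constants $c,C,C_0$ such that the following holds. If $t$ is regular, $0\le s\le t$, $hR_1\le c$ and $R\le R_1/2$, then
\[
w_R(t)\le CR^{d/2}\Big(J_{R_1}^*+C_{R_1}\big(e^{-c(t-s)}+\|f-1\|_\infty^*\big)J^*+C_{R_1}\mathcal A\Big),
\]
where $\mathcal A=\min\{\delta,\ \varpi(C_0\delta)J^*+\delta D^*\}$.
\end{lemma}

\begin{proof}
Write $P=P_{R_1}$, and let $Z$ be its kernel.

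\step{Step 1} We claim that
\begin{equation}\label{eq:comm}
\|P(a\cG F_u)-a\cG PF_u\|_\infty\le CJ_{R_1}(u).
\end{equation}
Consider one block $g=\Delta_{R'}F_u$ and write $a\cG=b\cB+a\cR$ with $b=ap_0$. Since $P$ commutes with $\cB$, the first operator contributes
\[
\int Z(y-x)\,(b(x)-b(y))\,\cB g(x)\,dx .
\]
This is at most $CR_1^{-1}\|\cB g\|_\infty$. After an integration by parts it is also at most $C\|\nabla K*g\|_\infty$. So it is bounded by $Cm_{R'}w_{R'}/\max\{R',R_1\}$.

The same bound holds for $P(a\cR g)-a\cR Pg$ by Lemma~\ref{lem:op}(i). Indeed, if $R'\ge R_1$, we bound the two terms separately. If $R'\le R_1/2$, then $Pg=g$ and the difference is at most $CR_1^{-1}\Lip(a\cR g)$. Summing over $R'$ gives \eqref{eq:comm}.

\step{Step 2} Fix $y$ and let $\varphi=Z(y-\cdot)/p$. Then $Pf_u(y)=\int\varphi\,q_u$. Since $q_u=f_up$ is a density,
\begin{equation}\label{eq:Pf}
\partial_uPf_u(y)=\int\nabla\varphi\cdot v_u\,q_u\,dx=-P(a\cG F_\uu)(y)+O\big(C_{R_1}\|f-1\|_\infty^*J^*\big).
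\end{equation}
In the last step we replaced $q_u$ by $p$ and integrated by parts.

Similarly, $\partial_uPF_u(y)=\int\frac d{du}\varphi(X_u)\,d\mu_0$. Couple $X_u$ with a point $x'$ of law $q_u$ as in Lemma~\ref{lem:shadow}, and choose $C_0$ so that $|X_u-x'|\le C_0\delta/2$. Almost surely $\varphi$ is differentiable at $x'$. For $\delta>0$, subtracting its affine approximation at $x'$ gives
\[
\Big|\frac d{du}\varphi(X_u)-\nabla\varphi(x')\cdot\dot X_u\Big|\le CJ^*\operatorname*{ess\,sup}_{x:\,|x-x'|<C_0\delta}|\nabla\varphi(x)-\nabla\varphi(x')|.
\]
The field $\nabla\varphi-\varphi\nabla U$ is Lipschitz, so the mean of the right-hand side is at most $C_{R_1}(\delta+\varpi(C_0\delta))J^*$. Also $|\dot X_u-v_u(x')|\le C\delta D^*$. Comparing with \eqref{eq:Pf}, we obtain
\begin{equation}\label{eq:PF}
\|\partial_uPF_u-\partial_uPf_u\|_\infty\le C_{R_1}\big(\varpi(C_0\delta)J^*+\delta D^*\big).
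\end{equation}
This is trivially true for $\delta=0$.

\step{Step 3} Let $z_u=Pf_u$ if $\mathcal A=\delta$, and let $z_u=PF_u$ otherwise. In both cases Lemma~\ref{lem:shadow}(i) gives
\begin{equation}\label{eq:z}
\|z_u-PF_u\|_\infty+\|z_u-PF_\uu\|_\infty\le C_{R_1}\mathcal A.
\end{equation}
On functions with frequencies $|\xi|\le2R_1$, the operator $\cG$ has $L^\infty$ norm at most $C_{R_1}$. So \eqref{eq:comm}--\eqref{eq:z} yield
\[
\|\partial_uz_u+a\cG z_u\|_\infty\le\mathcal E:=CJ_{R_1}^*+C_{R_1}\big(\|f-1\|_\infty^*J^*+\mathcal A\big).
\]
Let $n(u)^2=\operatorname{Var}_p(z_u)$, which is comparable to $\|z_u-\bar z_u\|_2^2$. We use $ap=p_0$, the identity $\int p_0\cG z_u=0$, Lemma~\ref{lem:op}(iii), and $\|\nabla z_u\|_2\le2R_1\|z_u-\bar z_u\|_2$. When $hR_1$ is small, these give
\[
\tfrac12(n^2)'\le-\int z_u\,\cG z_u\,p_0+\mathcal En\le-cn^2+\mathcal En .
\]
Hence $n(t)\le e^{-c(t-s)}n(s)+C\mathcal E$. By \eqref{eq:z}, we have $n(s)\le C_{R_1}(J^*+\mathcal A)$. Since $\Delta_RP=\Delta_R$, \eqref{eq:bern} and \eqref{eq:z} give $w_R(t)\le CR^{d/2}n(t)+C_{R_1}\mathcal A$. The lemma follows.
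\end{proof}

\section{Convergence of the anchored SVGD algorithm}\label{sec:conv}

Throughout this section, $\kappa\in(0,1]$ and $\alpha\in(0,1)$ are fixed, and
\[
\delta\le h^{1+\kappa}.
\]

\subsection{The initial phase}

\begin{proposition}\label{prop:init}
There are structural constants $c_0,c_1,C_1>0$ such that, for $h$ below a structural threshold and $0\le t\le T_0:=c_0\log(1/h)$,
\[
D(t)+D(\ut)\le C_1e^{-c_1t},\qquad h\lambda(t)\le h^{\kappa/4}.
\]
In particular, $T_0$ is regular for $S_0:=2+C_1+C_1/c_1$.
\end{proposition}

\begin{proof}
Put $\nu=\kappa/2$. For the moment let $S_0$ be arbitrary. In this proof $c$ and $C$ do not depend on $S_0$, but the threshold for $h$ does. At a regular time, \eqref{eq:static}, $\delta\le h$ and $2\sigma>d+2$ give
\[
\|F-f_t\|_{(j)}\le C_{S_0}\,\delta h^{-1-j}\qquad\text{for }0\le j\le1,\quad F\in\{F_t,F_\ut\}.
\]
At $t=0$ this holds unconditionally with a structural constant, so $D(0)\le C$. We only consider $S_0$ above this bound.

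Let $t_1$ be the largest regular time $t\le\log(1/h)$ with $h\lambda(t)\le h^{\nu/2}$. For small $h$ and $t\le t_1$,
\begin{equation}\label{eq:small}
\|F-f_t\|_{(j)}\le h^{\nu-j},\qquad h\Lip(f_t)\le h^{\nu/4},\qquad h^{\nu/4}\le e^{-\nu t/4}.
\end{equation}
In Steps 1--3, all times lie in $[0,t_1]$.

\step{Step 1} Let $H(t)=\KL(q_t\|p)=\int\log f_t(\Phi_t)\,q$. By \eqref{eq:logf}, Lemma~\ref{lem:op} and \eqref{eq:small},
\[
H'=-\int a\,\cG F_\ut\,q_t\le-\int f_t\,\cG f_t\,p_0+Ch^\nu\le-c\|f_t-\bar f_t\|_2^2+Ce^{-ct}.
\]
Since $H\le\operatorname{Var}_p(f_t)\le C\|f_t-\bar f_t\|_2^2$, we get $H(t)\le Ce^{-ct}$. Pinsker's inequality then gives $\|f_t-1\|_1\le Ce^{-ct}$.

\step{Step 2} Let $Q=\sup_{t\le t_1}\|f_t\|_\infty\ge1$. By \eqref{eq:bern},
\[
\|\Delta_Rf_t\|_\infty\le C\min\{Q,R^de^{-ct}\}\le CR^{1/2}Q^{1-\frac1{2d}}e^{-ct/(2d)}.
\]
This bounds $\|f_t\|_{(-1)}$, and hence $\cR f_t$. Together with Lemma~\ref{lem:op}(ii), \eqref{eq:small} and $|\bar f_t-1|\le Ce^{-ct}$, it gives
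\[
\cG F_\ut=p_0(f_t-1)+g_t,\qquad\|g_t\|_\infty\le CQ^{1-\frac1{2d}}e^{-ct}.
\]
By \eqref{eq:logf}, the function $y(t)=1/f_t(\Phi_t(x))$ solves
\begin{equation}\label{eq:y}
y'=ap_0(1-y)+ag_t\,y,
\end{equation}
with the coefficients evaluated at $\Phi_t(x)$. Thus $y'\ge c-CQ^{1-1/(2d)}y$, and so $y\ge cQ^{-1+1/(2d)}$. This says $Q\le CQ^{1-1/(2d)}$, that is, $Q\le C$. Now $\|g_t\|_\infty\le Ce^{-ct}$, and the linear equation \eqref{eq:y} gives $|y-1|\le Ce^{-ct}$. Therefore $\|f_t-1\|_\infty\le Ce^{-ct}$.

\step{Step 3} By Step 2, $[f_t]_\nu\le C\lambda_\nu$ and $\Lip(f_t)\le C\lambda$. Hence
\[
D(t)+D(\ut)\le2h^\nu+C\sum_R\min\{e^{-ct},\lambda_\nu R^{-\nu}\}\le Ce^{-ct}(1+t+\log\lambda_\nu).
\]
Lemma~\ref{lem:op} and \eqref{eq:small} give $[a\cG F_\ut]_\nu\le C\lambda_\nu$. By \eqref{eq:lambda},
\[
(\log\lambda_\nu)'\le C+Ce^{-ct}\log\lambda_\nu ,
\]
so $\log\lambda_\nu\le C(1+t)$. This proves $D(t)+D(\ut)\le C_1e^{-c_1t}$. In the same way $\lambda'\le C\lambda+Ch^{\nu-1}$, which gives $h\lambda(t)\le C_2e^{C_2t}h^\nu$ for some $C_2\ge1$.

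\step{Step 4} The constants $c_1,C_1,C_2$ do not depend on $S_0$, and we may take $C_1$ above the bound for $D(0)$. Now choose $S_0$ as in the statement and $c_0=\nu/(4C_2)$. If $t_1<T_0$ and $h$ is small, all the inequalities defining $t_1$ are strict at $t_1$. By continuity this contradicts maximality, so $t_1\ge T_0$.
\end{proof}

From now on $S_0$ has this value, so the constants of Section~\ref{sec:damp} are structural.

\subsection{The long-time estimate}

Let $\beta=1/(2\sigma)$. For parameters $\gamma\in(0,\frac12]$, $M\ge1$ and $\eps\in(0,\frac12]$, define
\begin{gather*}
r(t)=ht^{-\beta},\qquad\omega(t)=\eps\Big(\frac t{T_0}\Big)^{-\alpha\beta}+\frac{M\delta}{r(t)},\\
\Psi(x)=\min\{x^\gamma,\ x^{d+1-2\sigma}\},\qquad T=\Big(\frac{\eps h}{M\delta}\Big)^{2\sigma}.
\end{gather*}
If $\delta=0$, then $T=\infty$ and only finite times are considered. We have $M\delta/r(t)\le\eps$ for $t\le T$, so $\omega\le2\eps$ on $[T_0,T]$. Also $T\ge(\eps/M)^{2\sigma}h^{-2\sigma\kappa}\ge4T_0$ for small $h$. For $t\ge1$ and $x=r(t)R$,
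\begin{equation}\label{eq:mR}
tm_R\le x^{-2\sigma},\qquad tm_R\ge cx^{-2\sigma}\ \text{ if }R\ge1/h,\qquad tm_R\ge c\ \text{ if }x\le1 .
\end{equation}

\begin{proposition}\label{prop:main}
There are structural $\gamma,M,C,\eps_0$ with the following property. Let $\eps\le\eps_0$, and let $h$ be below a threshold depending only on $\eps$ and the structural data. Suppose that
\[
\text{(a)}\ \ \varpi(C_0\delta)\le\eps\qquad\text{or}\qquad\text{(b)}\ \ T\le h^{-1/4}.
\]
Then every $t\in[T_0,T]$ is regular and satisfies
\begin{equation}\label{eq:main}
t\,m_Rw_R(t)\le\omega(t)\Psi(r(t)R)\ \text{ for all }R,\qquad tD(t)+r(t)\lambda(t)+\|f_t-1\|_\infty\le C\omega(t).
\end{equation}
\end{proposition}

\begin{proof}
We use an auxiliary number $\theta\in(0,\frac12]$ and two frequencies $R_0\le R_1/2$. The parameters are chosen in the order
\[
(\theta,M),\qquad\gamma=\min\{\tfrac12,\ c_0c_1\theta/4\},\qquad R_0,\qquad R_1,\qquad\eps,\qquad h.
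\]
Constants $C$ depend on none of them, while $C_\theta$ may depend on $\theta$, and hence on $\gamma$. Put $T_1=\theta T_0/2$, which is at least $1$ for small $h$. Define
\[
E_R(t)=\frac{t\,m_Rw_R(t)}{\Psi(r(t)R)},\qquad E(t)=\sup_RE_R(t).
\]
For $x=r(t)R\ge1$, \eqref{eq:mR} gives $E_R\le x^{-d-1}w_R$. Since $w_R\le CR^d$, it follows that $E$ is continuous. With \eqref{eq:static}, it also follows that
\begin{equation}\label{eq:high}
E_R(t)\le C\Big(\frac{r(t)\lambda(t)}x+\frac\delta{r(t)}\Big)\qquad\text{if $t\in[1,T]$ is regular and $x\ge1$.}
\end{equation}

\step{Step 1} Let $t\in[T_1,T_0]$. Proposition~\ref{prop:init} gives $D(t)\le C_1h^{2\gamma}$. So for $x\le1$,
\[
E_R(t)\le t\,r(t)^{-\gamma}D(t)\le C_1T_0^2h^\gamma .
\]
For $x\ge1$, \eqref{eq:high} gives $E_R(t)\le C(h^{\kappa/4}+T_0h^\kappa)$. Both bounds tend to zero with $h$, while $\omega(t)\ge\eps$. Thus $E\le\omega/2$ on $[T_1,T_0]$ for small $h$.

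Now fix $t\in[T_0,T]$ and assume that
\begin{equation}\label{eq:boot}
E\le\omega\quad\text{on }[T_1,t].
\end{equation}
We will show that $t$ is regular, that the second part of \eqref{eq:main} holds, and that $E(t)\le\omega(t)/2$. By continuity, this proves the proposition.

\step{Step 2} Summing \eqref{eq:boot} over $R$ gives, for $u\in[T_1,t]$,
\[
D(u)\le C_\theta\frac{\omega(u)}u,\qquad\|F_u\|_{(1)}\le C\frac{\omega(u)}{u\,r(u)}.
\]
The second constant does not depend on $\gamma$, because $x\Psi(x)\le\min\{x,x^{d+2-2\sigma}\}$. We have $\int_{T_0}^t\omega(u)\,du/u\le C\eps$, and $\uu\ge u/2$ for $u\ge T_0$. Together with Proposition~\ref{prop:init}, this shows that $t$ is regular once $C_\theta\eps\le1$.

The function $\omega/r$ is a nonnegative combination of the increasing powers $u^{(1-\alpha)\beta}$ and $u^{2\beta}$. For $u\ge T_1$ and small $h$, it is at least $\eps/h\ge\lambda(T_0)$. Integrating \eqref{eq:lambda} from $T_0$, with $\Lip(a\cG F)\le C\|F\|_{(1)}$, therefore gives
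\[
\lambda(u)\le C\,\omega(u)/r(u)\qquad\text{for }u\in[T_1,t].
\]
From here on write $r=r(t)$, $\omega=\omega(t)$, $x=rR$ and $s=\theta t$. We have shown that
\begin{equation}\label{eq:gain}
r\lambda(t)\le C\omega,\qquad r\lambda(s)\le C\theta^{(1-\alpha)\beta}\omega .
\end{equation}
The small factor in the second bound is what closes the argument.

\step{Step 3} Let $u\in[\underline s,t]\subset[\theta t/2,t]$. By \eqref{eq:boot}, $m_Rw_R(u)\le C_\theta x^\gamma\omega/t$ for all $R$. For $x\le1$ we combine this with \eqref{eq:mR}, \eqref{eq:static} and $\delta R\le\omega x$. For $x>1$ we use \eqref{eq:static} and \eqref{eq:gain}. The result is
\[
\|\Delta_Rf_u\|_\infty\le C_\theta\,\omega\min\{x^\gamma,x^{-1}\}.
\]
Note that $\|f_u-1\|_\infty\le2\|f_u-\bar f_u\|_\infty$, because $\int f_up=1$. Summing geometric series, and using $\gamma\le\frac12$, we obtain
\begin{equation}\label{eq:stars}
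D^*\le\frac{C_\theta\omega}t,\quad J^*\le\frac{C_\theta r^\gamma\omega}t,\quad J_{R_1}^*\le\frac{C_\theta r^\gamma\omega}{t\sqrt{R_1}},\quad\Xi_R^*\le C_\theta x^\gamma\omega,\quad\|f-1\|_\infty^*\le C_\theta\omega .
\end{equation}
Together with \eqref{eq:gain}, this gives the second part of \eqref{eq:main}. It remains to bound $E_R(t)$ in three ranges of $R$.

\step{Step 4a} Let $x>\theta^{-\beta}$. By \eqref{eq:high} and \eqref{eq:gain},
\begin{equation}\label{eq:4a}
E_R(t)\le C(\theta^\beta+M^{-1})\,\omega .
\end{equation}

\step{Step 4b} Let $R>R_0$ and $x\le\theta^{-\beta}$. Then $\delta R\le\eps\theta^{-\beta}\le1$ for small $\eps$, so Lemma~\ref{lem:block} applies. In this range $1/\Psi(x)\le C_\theta x^{-\gamma}$. By \eqref{eq:stars}, the second term of that lemma contributes to $E_R(t)$ at most
\begin{equation}\label{eq:4b1}
C_\theta x^{-\gamma}\big(r^\gamma+\delta R+x^\gamma\omega\big)\omega\le C_\theta(R_0^{-\gamma}+\eps)\,\omega .
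\end{equation}
If $R\le1/h$, then $m_R\ge c$, and by Step 3 the first term contributes at most $C_\theta e^{-cT_0}\omega$. If $R>1/h$, we use \eqref{eq:mR}, \eqref{eq:static} at time $s$, and \eqref{eq:gain}. The first term then contributes at most
\begin{equation}\label{eq:4b2}
C\,\frac{x^{-2\sigma}e^{-cx^{-2\sigma}}}{\Psi(x)}\Big(\frac{r\lambda(s)}x+\frac\delta r\,x\Big)\le C\big(\theta^{(1-\alpha)\beta}+M^{-1}\big)\omega .
\end{equation}
Here $C$ does not depend on $\gamma$, since $1/\Psi(x)\le\max\{x^{-1/2},x^{2\sigma-d-1}\}$.

\step{Step 4c} Let $R\le R_0$. For small $h$, Lemma~\ref{lem:low} applies and $\Psi(x)\ge r^\gamma$. In case (a), \eqref{eq:stars} gives
\[
tr^{-\gamma}\mathcal A\le C_\theta(\eps+\delta r^{-\gamma})\,\omega\le C_\theta\eps\,\omega.
\]
In case (b), $tr^{-\gamma}\mathcal A\le Tr^{1-\gamma}(\delta/r)\le h^{1/4}\omega$. In either case,
\begin{equation}\label{eq:4c}
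E_R(t)\le C_\theta R_0^{d/2}\Big(R_1^{-1/2}+C_{R_1}\big(e^{-cT_0}+\eps+h^{1/4}\big)\Big)\omega .
\end{equation}

\step{Step 5} Choose $\theta$ and $M$ so that the right-hand sides of \eqref{eq:4a} and \eqref{eq:4b2} are at most $\omega/4$. Then choose, in this order, $R_0$ large, $R_1$ large, $\eps_0$ small and $h$ small. Since $T_0\to\infty$ as $h\to0$, this makes \eqref{eq:4b1}, \eqref{eq:4c} and $C_\theta e^{-cT_0}\omega$ at most $\omega/4$ each. Hence $E(t)\le\omega/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

Take $\alpha=\frac12$, and let $\eps\le\eps_0$ be chosen below. Since $\delta=h^{1+\kappa}$,
\[
T=(\eps/M)^{2\sigma}h^{-2\sigma\kappa}\le h^{-1/4}.
\]
So Proposition~\ref{prop:main}(b) applies for small $\delta$. Put $\mathsf L=\log(1/\delta)$. For $u\in[T/4,T]$ and small $\delta$, it gives
\[
\delta\le r(u)\le C_\eps\delta,\qquad r(u)\lambda(u)\le C,\qquad D(u)\le\mathsf L^{-3},\qquad\|f_u-1\|_\infty\le C\eps .
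\]
By Lemma~\ref{lem:shadow}(iii), it suffices to prove $\sum_{R\le1/r(t)}R^{-1}w_R(t)\le C_\eps\delta$ for $t\in[T/2,T]$.

\step{Step 1} Let $u\in[T/4,T]$ and $r=r(u)$. For $1/h<R\le1/r$, \eqref{eq:main} and \eqref{eq:mR} give $w_R(u)\le C(rR)^{2\sigma}$. For $R>1/r$, both $m_Rw_R(u)$ and $\|\Delta_Rf_u\|_\infty$ are bounded. Hence
\[
\sum_{1/h<R\le1/r}\frac{w_R(u)}R+\sum_{R>1/r}\frac{m_Rw_R(u)+\|\Delta_Rf_u\|_\infty}R\le Cr\le C_\eps\delta .
\]
For the remaining frequencies, define
\[
G(u)=\max_{R\le1/h}R^{-1/2}\big(w_R(u)-\delta R/\mathsf L\big)_+ ,
\]
so that $G\le CD\le C$. There are $O(\mathsf L)$ frequencies $R\le1/r$. Using \eqref{eq:static} for the last bound, we get, for all $R_1$ and $R$,
\begin{equation}\label{eq:G}
\sum_{R'\le1/r}\frac{w_{R'}}{R'}\le CG+C_\eps\delta,\qquad J_{R_1}\le CR_1^{-1/2}G+C_\eps\delta,\qquad\Xi_R\le CR^{1/2}G+C_\eps\delta R\,\mathsf L .
\end{equation}
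The coefficients of $G$ do not depend on $\eps$.

\step{Step 2} Let $\tau\ge1$ and $R_0\le R_1/2$ be new constants. Take $t\in[T/4+\tau+1,T]$ and $s=t-\tau$. For $R_0<R\le1/h$, Lemma~\ref{lem:block} and \eqref{eq:G} give
\[
w_R(t)\le C\big(e^{-c\tau}+R_0^{-1/2}+\mathsf L^{-3}\big)R^{1/2}G^*+C_\eps\delta+\big(Ce^{-c\tau}+C_\eps\mathsf L^{-1}\big)\frac{\delta R}{\mathsf L}.
\]
For $R\le R_0$, Lemma~\ref{lem:low} with $\mathcal A\le\delta$ gives
\[
w_R(t)\le CR_0^{d/2}\Big(R_1^{-1/2}+C_{R_1}(e^{-c\tau}+\eps)\Big)G^*+C_{R_1,\eps}\,\delta .
\]
Choose $R_0$, $R_1$ and $\tau$ large in this order, then $\eps$ small, and finally $\delta_0$ small. All these choices are structural, and we obtain
\[
G(t)\le\frac12\sup_{[t-\tau-1,\,t]}G+C\delta .
\]

\step{Step 3} Let $G_j$ be the supremum of $G$ on $[T/4+j(\tau+1),T]$. Then $G_{j+1}\le G_j/2+C\delta$. Hence $G\le Ce^{-cT}+C\delta$ on $[T/2,T]$. This is at most $C\delta$, because $T$ grows like a power of $1/\delta$. The first bound in \eqref{eq:G} now gives $W_\infty(\mu_t,p)\le C\delta$. For the grid initialization, take $L=\lfloor T/\delta\rfloor\le\delta^{-1-2\sigma\kappa}$. \qed

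\subsection{Proof of Theorems~\ref{thm:fixed} and~\ref{thm:mf}}

Apply Proposition~\ref{prop:main}(a) with $\kappa=1$ and $\eps=\eps_0$, which determines $h_0$. For Theorem~\ref{thm:fixed}, choose $\delta_0\le h^2$ with $\varpi(C_0\delta_0)\le\eps_0$. For Theorem~\ref{thm:mf} we have $\delta=0$, so (a) holds for every Lipschitz $U$.

Constants may now depend on $h$. The bounds are then trivial for $1\le t\le T_0$, so let $t\in[T_0,T]$. Write $r=r(t)$ and $\omega=\omega(t)$. We have $\delta\le r\omega$ and $\omega\le\min\{1,\,C(t^{-\alpha\beta}+\delta t^\beta)\}$. By \eqref{eq:main} and \eqref{eq:static},
\begin{equation}\label{eq:w}
w_R(t)\le C
\begin{cases}
\omega\,(rR)^{2\sigma},&R\le1/r,\\
\omega\,rR,&1/r<R\le1/\delta,\\
(\delta R)^{d+1},&R>1/\delta.
\end{cases}
\end{equation}

\step{Step 1} Lemma~\ref{lem:shadow}(iii), \eqref{eq:main} and \eqref{eq:w} give $W_\infty(\mu_t,p)\le Cr\omega$. This is the first bound in \eqref{eq:anytime}.

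For the second, note that $\|\Delta_RF_t\|_2^2\le\min\{w_R^2,Cw_R\}$, because $\|\Delta_RF_t\|_1\le C$. Use the first option for $R\le1/\delta$ and the second for $R>1/\delta$. By \eqref{eq:ksd} and \eqref{eq:w},
\[
\KSD_a^2(\mu_t\|p)\le C\sum_RR^{-2\sigma}\|\Delta_RF_t\|_2^2\le C\big(\omega^2r^{2\sigma}+\delta^{2\sigma}\big)\le C\omega^2/t .
\]

\step{Step 2} Let $\delta>0$ and $t\ge T/2$. Then $r\le C\delta$, so $\KSD_a(\mu_t\|p)\le C\delta^\sigma$. The function $\psi=p(g-\mathbb E_p[g])$ has zero mean. If it lies in $C^\nu$, then $\|\tilde\Delta_R\psi\|_\infty\le C_\nu R^{-\nu}\|\psi\|_{C^\nu}$. Therefore
\[
\Big|\int g\,d\mu_t-\mathbb E_p[g]\Big|=\Big|\sum_R\int\tilde\Delta_R\psi\,\Delta_RF_t\Big|\le C_\nu\|\psi\|_{C^\nu}\sum_RR^{-\nu}\min\{(rR)^{2\sigma},1\}.
\]
For $0<\nu<2\sigma$ the last sum is at most $C_\nu r^\nu$. This proves \eqref{eq:cub} and Theorem~\ref{thm:fixed}.

\step{Step 3} Let $\delta=0$. Then \eqref{eq:main} gives $\|f_t-1\|_\infty\le Ct^{-\alpha\beta}$ for all $t\ge T_0$, and $\KL(q_t\|p)\le\|f_t-1\|_\infty^2$. Every time is regular, so $\int_0^\infty(\|v_t\|_\infty+\Lip(v_t))\,dt$ is bounded by a structural constant. Hence the maps $\Phi_t$ are uniformly bi-Lipschitz and converge uniformly. Their limit is bi-Lipschitz and pushes $q$ to $\lim q_t=p$. This proves Theorem~\ref{thm:mf}. \qed

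\appendix

\section{Proof of Lemma~\ref{lem:op}}\label{app:op}

\noindent\underline{Part i:} Write $\hat K(\xi)=m(\xi)/|\xi|^2$ for $\xi\in\R^d\setminus\{0\}$. The bound on $\nabla K*g$ follows from \eqref{eq:mult} and \eqref{eq:symb}. These also give $\|K\|_1\le1+C\sum_RR^{-2}\le C$.

Expand $p_0=\sum_{\xi'}c_{\xi'}e^{i\xi'\cdot x}$. The coefficients decay faster than any power. The mode $\xi'$ contributes to each of $\cV g$ and $\dv\cV g-p_0\cB g$ the function $c_{\xi'}e^{i\xi'\cdot x}$ times a Fourier multiplier applied to $g$. The two symbols are
\[
-i\xi\,\hat K(\xi+\xi')\qquad\text{and}\qquad\xi\cdot\big((\xi+\xi')\hat K(\xi+\xi')-\xi\hat K(\xi)\big).
\]
Let $|\xi'|\le R/8$, and multiply both by the symbol of $\tilde\Delta_R$. By \eqref{eq:symb} and the mean value theorem, the products have sizes $Cm_R/R$ and $C|\xi'|m_R/R$. Each derivative in $x$ costs a factor $CR$. Summing over these $\xi'$ gives the required bounds for their contribution.

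The remaining modes sum to a function $\tilde p_0$ with $\|\tilde p_0\|_{C^2}\le CR^{-2\sigma-4}$. We have $\|g\|_{C^3}\le CR^3\|g\|_\infty$, $\|K\|_1\le C$ and $m_R\ge cR^{-2\sigma}$. Hence
\[
\|K*(\tilde p_0\nabla g)\|_{C^2}+\|\tilde p_0\cB g\|_{C^1}\le CR^{-1}m_R\|g\|_\infty .
\]
Finally, $\cR g=(\dv\cV g-p_0\cB g)-\nabla U_0\cdot\cV g$. This proves the bounds for one block. The consequences follow by summing over $R$. For the last of them, interpolate between $\|a\cG g\|_\infty$ and $\Lip(a\cG g)$.

\step{Part ii} The symbol $m(\xi)$ is the average of $e^{-bh^2|\xi|^2}$ over $b$ with the Gamma distribution of shape $\sigma$. So it is the Fourier transform of a probability measure on $\R^d$ whose first absolute moment is $Ch$. The function $\cB f$ is the convolution of $f-\bar f$ with this measure. This gives the first claim, and also $\|\cB f\|_\infty+[\cB f]_\nu\le C[f]_\nu$. By Part i,
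\[
\|\cR f\|_{C^1}\le C\sum_R\|\Delta_Rf\|_\infty\le C_\nu[f]_\nu.
\]
The second claim follows from $a\cG f=ap_0\cB f+a\cR f$.

\step{Part iii} Put $\phi=p_0\nabla f$. Integration by parts gives $\int f\,\cG f\,p_0=\int\phi\cdot(K*\phi)$. Since $m(\xi)\ge1-\sigma h^2|\xi|^2$, the Fourier coefficient of $K$ at any $\xi$ is at least $(1+|\xi|^2)^{-1}-\sigma h^2$. The integral is therefore at least $\|\phi\|_{H^{-1}}^2-\sigma h^2\|\phi\|_2^2$. Multiplication by $1/p_0$ is bounded on $H^{-1}$, so
\[
\|\phi\|_{H^{-1}}\ge c\|\nabla f\|_{H^{-1}}\ge c\|f-\bar f\|_2 .
\]
This proves Part iii. \qed

\section{Proof of Proposition~\ref{prop:lower}}

These are the classical covering and bump function arguments. Since $p>0$, the closed balls of radius $W_\infty(\mu,p)$ around the atoms of $\mu$ cover $\T$. Comparing volumes gives the first bound.

Next, divide $\T$ into $n^d$ equal cubes, where $n=\lceil(2N)^{1/d}\rceil$. At least half of the open cubes contain no atom. Place a rescaled copy of a fixed nonnegative smooth bump of height one in each empty cube, and let $\psi$ be the sum. Then $\psi$ vanishes at the atoms and $\int\psi\,dx\ge c$. Moreover $\|\psi\|_{C^j}\le C_jn^j$ for all integers $j\ge0$. By interpolation, $\|\psi\|_{H^\sigma}\le Cn^\sigma$ and $\|\psi\|_{C^\nu}\le C_\nu n^\nu$.

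With $F=\mu/p$, we have $|\int\psi\,d(F-\bar F)|=\bar F\int\psi\,dx\ge c$. Hence $\|F-\bar F\|_{H^{-\sigma}}\ge cn^{-\sigma}$, and \eqref{eq:ksd} gives the second bound. The third follows from $|\int\psi\,d\mu-\mathbb E_p[\psi]|=\mathbb E_p[\psi]\ge c$. \qed

\end{document}
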